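# Solvable SGD Dynamics Reveal a Noise Floor and Phantom Learning Steps in `word2vec`-like Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Under gradient flow, quadratic word embedding models learn the eigenvectors of a co-occurrence matrix in discrete steps. Real embeddings are trained on sampled word pairs, and we ask what the sampling noise does to these steps. We observe that the reweighting used to solve the gradient flow is exactly the one that makes the gradient noise at the origin rotation invariant. This lets us solve the diffusion limit of SGD, which `word2vec` shares with its quartic approximation, for any target matrix and any noise strength. The model still gains one dimension at a time, but at large vocabulary the rates are set by the BCS gap equation of superconductivity. For the leading steps we also obtain the singular values, the features and the loss in closed form. Above an explicit noise floor, step times and singular values agree with gradient flow even when the learned direction is mostly noise. Below it, the steps continue but miss their features entirely. A step whose rate is below the learning rate times the vocabulary size *raises* the loss.

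## 1 Introduction

Models trained from small weights often learn in stages, but one can rarely compute from the data what each stage contains. Karkada et al. (2025) did so for a close proxy of `word2vec` (Mikolov et al., 2013). They expand the loss to fourth order and reweight the word pairs so that every pair has the same total weight. Gradient flow then learns the eigenvectors of an explicit matrix $M$ in order, each at a rate equal to its eigenvalue.

However, `word2vec` sees one word pair per update. Its gradient noise is proportional to the weights, as is its mean gradient, so a smaller initialization does not make the noise negligible. Does the reweighting that solves the mean dynamics also solve the fluctuations? If so, what does each step of the noisy staircase contain?

**Contributions.** We show that this reweighting, and no other symmetric one, makes the noise at the origin isotropic, and we derive the resulting diffusion limit (Proposition 1). We prove that the diffusion learns one dimension at a time and identify the law of each plateau (Theorem 3). We compute the rates for all ranks up to the vocabulary size $V$, with an error bound that assumes nothing about the spectrum (Theorem 4). Finally, we determine the contents of the leading steps (Theorem 6). The table gives the result at large $V$ and fixed $k$. Here $\eta$ is the learning rate, $\sigma$ is the initialization scale, $\mu$ is the bulk spectrum of $M$, and $z_*$ is the noise floor defined in (6).

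| Step $k$ | Gradient flow | SGD |
|---|---|---|
| Rate | $\lambda_k$ | $\bar\gamma_k=\max(\lambda_k,z_*)$ |
| Time | $\ln(1/\sigma)/\lambda_k$ | $\ln(1/\sigma)/\bar\gamma_k$ |
| Squared singular value | $\lambda_k$ | $\bar\gamma_k$ |
| Squared overlap with feature $k$ | $1$ | $\big(1-\frac{\eta V}{2}\int\frac{d\mu(\lambda)}{\lambda_k-\lambda}\big)_+$ |
| Decrease in squared error | $\lambda_k^2$ | $\bar\gamma_k(\bar\gamma_k-\eta V)$ |

**Relation to previous work.** The noiseless dynamics are an Oja flow, solved by a Riccati substitution that we reuse (Yan et al., 1994; Martin et al., 2026). Ben Arous et al. (2025) track SGD on quadratic networks by comparison with such a flow. Chen et al. (2023) and Varre et al. (2024) show that gradient noise can drive linear networks toward low rank. For online PCA with a few spikes in white noise, there are step-size thresholds beyond which a component is lost (Biehl and Schlösser, 1998; Wang et al., 2018). To our knowledge, the staircase has not previously been solved for a general target with noise as strong as the signal.

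Our rates are Lyapunov exponents. These are known when both drift and noise are isotropic (Newman, 1986; Ipsen and Schomerus, 2016), whereas we allow any symmetric drift. We express them through spherical integrals. At fixed rank we use the known asymptotics of these integrals (Guionnet and Husson, 2022), whose phase transition (Guionnet and Maïda, 2005) becomes our noise floor. At extensive rank, the general theory gives a variational problem over paths of measures (Guionnet and Zeitouni, 2002; Maillard and Mourrat, 2026). We avoid it by a reduction to the pairing Hamiltonian of Richardson (1963).

Fermionic descriptions of Lyapunov exponents appear in Tănase-Nicola and Kurchan (2003), and Rowlands and Lamacraft (2018) obtain a Richardson model from noisy spins. The asymptotic exactness of BCS theory for this Hamiltonian is classical. Our quantitative version uses correlation rounding (Raghavendra and Tan, 2012; Brandão and Harrow, 2016). Our plateau laws are exponential functionals of the kind studied by Rider and Valkó (2016).

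## 2 Preliminaries

**Notation.** We write $\langle A,B\rangle=\operatorname{tr}A^\top B$, $A^+$ for the pseudoinverse, and $E_{ij}=e_ie_j^\top+e_je_i^\top$. The uniform probability measure on rank-$k$ orthogonal projectors is $d\Pi$. The process $B_t$ is a symmetric matrix Brownian motion with $\operatorname{Var}\langle A,B_t\rangle=2t\|A\|_F^2$ for symmetric $A$.

**Setup.** The vocabulary has $V\ge2$ words, with unigram distribution $P_i$ and symmetric skip-gram distribution $P_{ij}$. The tied embeddings $w_i$ are the rows of $W\in\mathbb R^{V\times d}$, where $d\le V$, and $X=WW^\top$. Positive and negative pairs carry symmetric nonnegative weights $\Psi^\pm_{ij}$.

**Primer on quadratic word embedding models.** Following Karkada et al., define

$$G_{ij}=\Psi^+_{ij}P_{ij}+\Psi^-_{ij}P_iP_j,\qquad M_{ij}=\frac{2(\Psi^+_{ij}P_{ij}-\Psi^-_{ij}P_iP_j)}{G_{ij}}.$$

The target $M$, which they call $M^\star$, has eigenvalues $\lambda_1\ge\dots\ge\lambda_V$ and orthonormal eigenvectors $v_j$. When $G$ is constant, the quartic approximation of the `word2vec` loss (the QWEM loss) is $\|X-M\|_F^2$ up to scale and shift. The flow $\dot W=(M-X)W$ from scale $\sigma$ then learns $v_k$ near time $\ln(1/\sigma)/\lambda_k$.

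**The stochastic algorithm.** We implement the weights by sampling. Each update draws $(i,j,y)$ with probability proportional to $\Psi^+_{ij}P_{ij}$ for $y=1$ and to $\Psi^-_{ij}P_iP_j$ for $y=-1$. It takes a gradient step on $\log(1+e^{-yX_{ij}})$ or on its quadratic Taylor polynomial:

$$W\leftarrow W+\tfrac\eta2\big(y-h(X_{ij})\big)E_{ij}W. \tag{1}$$

Here $h(x)=\tanh(x/2)$ for `word2vec` and $h(x)=x/2$ for QWEM.

## 3 Stochastic Word Embedding Dynamics

### 3.1 The solvable reweighting is the one that whitens the noise.

**Proposition 1 (Constant $G$ = isotropic noise).**

*(a) The quadratic form $A\mapsto\mathbb E\langle A,yE_{ij}\rangle^2$ on symmetric matrices is invariant under orthogonal conjugation if and only if $G$ is constant.*

*(b) Let $G$ be constant. Run (1), with either $h$, using target $\epsilon M$, learning rate $\epsilon\eta$ and initialization $\sqrt\epsilon\,W_0$. Let each update take time $\epsilon^2\eta/(2V^2)$. As $\epsilon\to0$, the iterates divided by $\sqrt\epsilon$ converge in law, on bounded time intervals, to the solution of the Itô equation*

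$$dW=(M-WW^\top)W\,dt+\sqrt\eta\;dB\,W. \tag{2}$$

*Proof.* See Appendix A.1.

The limit holds the ratio of noise to signal fixed, so (2) is not a weak-noise approximation. From here on we study (2) with $W_0=\sigma\Xi$, where $\Xi$ is any fixed matrix of full column rank.

### 3.2 SGD learns one dimension at a time.

Let $\Phi_t$ solve the linear equation $d\Phi=(M\,dt+\sqrt\eta\,dB)\Phi$ with $\Phi_0=I$, and put $Y_t=\Phi_t\Xi$. Let $\gamma_1\ge\dots\ge\gamma_V$ be the Lyapunov exponents of $\Phi$, that is, the exponential growth rates of its singular values. Write $\Gamma_k=\gamma_1+\dots+\gamma_k$.

**Lemma 2 (Pathwise solution).**

*(a) $X_t=Y_tK_t^{-1}Y_t^\top$, where $K_t=\sigma^{-2}I+2\int_0^tY_s^\top Y_s\,ds$.*

*(b) The projector $\Pi_t$ onto the span of the first $k$ columns of $Y_t$ is a reversible diffusion. Its invariant law is the matrix Bingham distribution $\pi_k\propto e^{\operatorname{tr}(M\Pi)/\eta}\,d\Pi$.*

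*(c) The exponents are distinct, and $\Gamma_k=\mathbb E_{\pi_k}\operatorname{tr}(M\Pi)+\frac\eta2k(V-2k-1)$.*

*Proof.* See Appendix A.2. The cubic term in (2) acts on $W$ from the right, so it never moves the column space.

**Theorem 3 (The stochastic staircase).**

*(a) If $\gamma_k>0$, then in the model with $d=k$, $X_t$ converges in law as $t\to\infty$ to a limit $X^{[k]}$ that does not depend on the initialization. It has rank $k$, its range has law $\pi_k$, and $\mathbb E\operatorname{tr}X^{[k]}=\Gamma_k$. These limits can be coupled so that $0=X^{[0]}\preceq X^{[1]}\preceq\cdots$.*

*(b) Fix any $d$ and any $\tau>0$ with $\tau\gamma_j\ne1$ for all $j\le d$. Let $k=\#\{j\le d:\tau\gamma_j>1\}$. As $\sigma\to0$, $X_{\tau\ln(1/\sigma)}$ converges in law to $X^{[k]}$.*

*All moments converge in both parts.*

*Proof.* See Appendix A.3.

Thus step $k$ occurs at time $\ln(1/\sigma)/\gamma_k$ to leading order, with no need for an eigenvalue gap or a random initialization. Under gradient flow, stopping early is equivalent to training a narrower model. Part (b) shows that this remains true in law at every noise level.

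### 3.3 The rates solve a BCS gap equation.

It remains to compute the exponents. For $n\in[0,1]^V$, let $Q(n)=\sum_j\sqrt{n_j(1-n_j)}$, and define

$$\mathcal E_k=\max\Big\{\sum_j\lambda_jn_j+\frac\eta2Q(n)^2\;:\;n\in[0,1]^V,\ \sum_jn_j=k\Big\}. \tag{3}$$

At $\eta=0$ the maximizer selects the top $k$ eigenvalues. Noise rewards spreading the weight across the spectrum.

**Theorem 4 (All learning rates).** *There is an absolute constant $C$ such that for every symmetric $M$, every $\eta>0$ and every $1\le k\le V$,*

$$\Big|\Gamma_k-\mathcal E_k+\frac\eta2k^2\Big|\le C\,\eta\,k\,V^{2/3}\ell,\qquad \ell=\log\Big(V^2+\frac{2V(\lambda_1-\lambda_V)}{\eta}\Big). \tag{4}$$

*Proof.* See Appendix A.4. A squared $k\times k$ minor of $Y_t$ behaves like $k$ fermion pairs occupying eigenvalues of $M$, and averaging over the noise lets each pair hop to any empty level. This is Richardson's Hamiltonian. We show that its top eigenvalue, which governs the mean growth of squared volumes, also governs their typical growth.

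The natural scale of the noise term in (3) is $\eta kV$, so the error is smaller by a factor of order $\ell V^{-1/3}$. We now take the corresponding limit.

**Setting A (Large vocabulary).** Let $V\to\infty$ with $\theta=\eta V/2$ fixed and $\|M\|_{\mathrm{op}}$ bounded. Assume that the empirical spectrum of $M$ converges to $\mu$, and that for each fixed $j$ the eigenvalue $\lambda_j$ converges. In limiting formulas, $\lambda_j$ denotes this limit.

Equation (2) is unchanged if $M$, $\eta$ and $X$ are multiplied by a constant and $t$ is divided by it. So only the ratio $\|M\|_{\mathrm{op}}/\theta$ really needs to be bounded.

**Corollary 5 (Gap equation).** *In Setting A, let $k/V\to\alpha\in(0,1)$. If $a\in\mathbb R$ and $b>0$ solve*

$$\theta\int\frac{d\mu(\lambda)}{\sqrt{(\lambda-a)^2+b^2}}=1,\qquad \frac12\int\Big(1+\frac{\lambda-a}{\sqrt{(\lambda-a)^2+b^2}}\Big)d\mu(\lambda)=\alpha, \tag{5}$$

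*then $\gamma_k\to a-2\theta\alpha$. A solution exists whenever $\mu$ has a positive continuous density near its upper $\alpha$-quantile.*

*Proof.* See Appendix A.5.

These are the equations of Bardeen, Cooper and Schrieffer (1957), with chemical potential $a$, gap $b$, and the learning rate as the coupling. They also determine how many dimensions a wide model ever uses, since the staircase ends where $a-2\theta\alpha$ changes sign.

## 4 Signal and Noise in Latent Space

Practical models have $d\ll V$, so we now look inside the leading steps. Define the **noise floor**

$$z_*=\inf\Big\{z>\max\operatorname{supp}\mu\;:\;\theta\int\frac{d\mu(\lambda)}{z-\lambda}\le1\Big\}, \tag{6}$$

and let

$$\bar\gamma_j=\max(\lambda_j,z_*),\qquad q_j=\Big(1-\theta\int\frac{d\mu(\lambda)}{\lambda_j-\lambda}\Big)_+.$$

**Theorem 6 (Contents of a plateau).** *In Setting A, fix $k$ with $\bar\gamma_k>0$. Write $X^{[k]}=\sum_{j\le k}s_j^2u_ju_j^\top$ with $s_1\ge\dots\ge s_k$ and orthonormal $u_j$, and let $\Pi$ project onto its range. For every $j\le k$:*

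*(a) $\gamma_j\to\bar\gamma_j$, and $s_j^2\to\bar\gamma_j$ in $L^2$.*

*(b) If the limit $\lambda_j$ differs from the limits of its neighbors, then $\mathbb E(u_j^\top v_j)^2$ and $\mathbb E\|\Pi v_j\|^2$ both tend to $q_j$.*

*Moreover,*

$$\mathbb E\|X^{[k]}-M\|_F^2-\|M\|_F^2\;\longrightarrow\;-\sum_{j\le k}\bar\gamma_j(\bar\gamma_j-2\theta). \tag{7}$$

*Proof.* See Appendix A.6.

**Singular values do not reveal the noise.** Above the floor, a step has the same limiting time and height as under gradient flow, although its overlap with the feature can be arbitrarily small. For a target of bounded rank we have $\mu=\delta_0$, so $z_*=\eta V/2$ and $q_j=1-\eta V/(2\lambda_j)$ above the floor. Agreement between measured and predicted singular value curves is therefore not evidence that the features have been learned.

**Below the floor, the steps are phantoms.** If an isolated eigenvalue has $\lambda_j<z_*$, the model still takes step $j$. The step is earlier and taller than gradient flow predicts, yet the whole embedding space is asymptotically orthogonal to $v_j$. The proof shows that the new dimension is spread over the bulk, with spectral weight $\theta\,d\mu(\lambda)/(z_*-\lambda)$.

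**The loss staircase turns upward.** By (7), step $j$ lowers the population loss if $\bar\gamma_j>\eta V$ and raises it if $\bar\gamma_j<\eta V$. At a constant learning rate, training longer or adding dimensions can therefore hurt even with unlimited data. For scale, $\eta=0.025$ and $V=10^4$ give $\eta V=250$. Since $|M_{ij}|\le2$, every corpus of that vocabulary size has $\lambda_{200}\le2V/\sqrt{200}<1415$.

## 5 FAQ

**Is the noise floor an artifact of the diffusion limit?** Its defining equation already holds for the discrete algorithm. Linearize (1) at the origin, with constant $G$ but any corpus and any $\eta$. Since $\mathbb E[E_{ij}SE_{ij}]=2(S+I\operatorname{tr}S)/V^2$, the matrix $S=\mathbb E\,WW^\top$ obeys exactly

$$S\leftarrow S+\frac{\eta}{2V^2}\big(MS+SM+\eta S+\eta I\operatorname{tr}S\big).$$

This map has the positive definite eigenmatrix $(zI-M)^{-1}$, where $z>\lambda_1$ solves $\frac\eta2\sum_j(z-\lambda_j)^{-1}=1$. That is the finite-$V$ form of (6).

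**Doesn't gradient noise reduce rank?** It both creates and removes dimensions. Lemma 2 gives $\Gamma_V=\operatorname{tr}M-\frac\eta2V(V+1)$, so noise contracts full volumes, as in Varre et al. (2024). But it expands low-dimensional ones. For a structureless corpus, $M=0$ and $\gamma_k=\frac\eta2(V-4k+1)$. Gradient flow learns nothing there, while a wide model trained by SGD fills about $V/4$ dimensions.

**Limitations.** Our theorems concern (2), which we derive from (1) in the joint limit of weak target and small learning rate. That limit comes first, then $\sigma\to0$, then $V\to\infty$. We do not prove the staircase at a fixed nonzero step size. We assume tied weights and reweighting by sampling; multiplying gradients by importance weights generally gives anisotropic noise. At extensive rank we compute the rates but not the loss. We report no experiments.

## A Proofs

Throughout, $f(\Pi)=\operatorname{tr}(M\Pi)$ and $\theta'=\eta(V+1)/2$.

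### A.1 Proof of Proposition 1

(a) Since $y^2=1$, the form equals $4\sum G_{ij}A_{ij}^2/\sum G_{ij}$. For constant $G$ this is $4\|A\|_F^2/V^2$. Conversely, apply invariance to $A=uu^\top$ with $\|u\|=1$. Then $p^\top Gp$ is constant on the simplex $p_i=u_i^2$. Evaluating at vertices and edge midpoints shows that $G$ is constant.

(b) Let $\delta=\epsilon^2\eta/(2V^2)$. In rescaled variables an update is $W\leftarrow(I+Z)W$, where $Z=\frac{\epsilon\eta}2(y-h(\epsilon X_{ij}))E_{ij}$. The pair $(i,j)$ is uniform, and $\mathbb E[y\mid i,j]=\epsilon M_{ij}/2$. Hence, locally uniformly in $W$,

$$\mathbb EZ=\delta(M-X+o(1)),\qquad \mathbb E\langle A,Z\rangle^2=\delta(2\eta\|A\|_F^2+o(1)),\qquad \|Z\|=O(\epsilon).$$

Equation (2) has smooth coefficients and does not explode, by A.2(a). A Markov chain with vanishing jumps, whose first two increment moments per unit time converge locally uniformly to the coefficients of a well-posed diffusion, converges in law to that diffusion (Stroock and Varadhan, 1979, Theorem 11.2.3). ∎

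### A.2 Proof of Lemma 2

(a) Let $\dot C=-CC^\top Y^\top YC$ with $C_0=\sigma I$. Then $W=YC$ solves (2). Also $\frac d{dt}(CC^\top)^{-1}=2Y^\top Y$, so $CC^\top=K^{-1}$ and the solution exists for all time.

(b) In Stratonovich form, $dY=(M-\theta'I)Y\,dt+\sqrt\eta\circ dB\,Y$. For symmetric $A$, the flow $\dot Y=AY$ moves $\Pi$ along the vector field

$$\xi_A=(I-\Pi)A\Pi+\Pi A(I-\Pi).$$

In the metric $\frac12\|\dot\Pi\|_F^2$ we have $\xi_I=0$ and $\xi_M=\frac12\nabla f$.

The block $(I-\Pi)\,dB\,\Pi$ has independent standard entries in a basis adapted to $\Pi$. So the noise generator differs from $\frac\eta2\Delta$ by a rotation-invariant vector field. That field vanishes, because conjugation by $2\Pi-I$ fixes $\Pi$ and negates its tangent space. The generator is therefore

$$\mathcal A=\tfrac\eta2\Delta+\tfrac12\nabla f\cdot\nabla,$$

which is reversible for $\pi_k$. It is elliptic on a compact connected manifold. From any starting point, $\Pi_t$ thus converges to $\pi_k$ in total variation and satisfies the ergodic theorem.

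(c) Take $Y$ with $k$ columns and work in the eigenbasis of $M$, which preserves the law of $B$. For a $k$-set $S$ of rows, let $D_S$ be the corresponding minor and $\lambda_S=\sum_{i\in S}\lambda_i$. For rows $i\neq j$, the Itô product $dY_i\otimes dY_j$ equals $\eta\,Y_j\otimes Y_i\,dt$, which swaps the rows. By multilinearity,

$$dD_S=\Big(\lambda_S-\eta\tbinom k2\Big)D_S\,dt+\sqrt\eta\Big(D_S\sum_{i\in S}dB_{ii}+\sum_{i\in S,\,j\notin S}\pm D_{S-i+j}\,dB_{ij}\Big).$$

Define a symmetric matrix indexed by $k$-sets:

$$(H\psi)_S=\lambda_S\psi_S+\frac\eta2\sum_{i\in S,\,j\notin S}\psi_{S-i+j}.$$

Itô's formula shows that the vector $D^2=(D_S^2)_S$ has drift

$$\big(2H-\eta k(k-3)\big)D^2. \tag{8}$$

Let $\rho=\det Y^\top Y=\sum_SD_S^2$. Then $D_S^2/\rho=\det\Pi_{SS}$ and $\sum_{S\ni i}\det\Pi_{SS}=\Pi_{ii}$. Summing (8), and using Jacobi's formula for the martingale part, gives

$$d\rho/\rho=\big(2f+\eta k(V-k)-\eta k(k-3)\big)dt+2\sqrt\eta\operatorname{tr}(\Pi\,dB). \tag{9}$$

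The martingale has quadratic variation $8\eta k\,dt$. So $\frac12\log\rho$ has drift $f+\frac\eta2k(V-2k-1)$, and the ergodic theorem gives its almost sure growth rate. This rate is the same for every initial $k$-frame. It is therefore the growth rate of $\|\wedge^k\Phi_t\|$, namely $\Gamma_k$.

For distinctness we use Gol'dsheid and Margulis (1989): i.i.d. matrices in $SL_V(\mathbb R)$ with integrable log norm have distinct exponents if their support generates a Zariski-dense subgroup. By the support theorem for diffusions, the support of $\Phi_1/(\det\Phi_1)^{1/V}$ contains $e^A$ for every symmetric traceless $A$. These matrices generate $SL_V(\mathbb R)$. ∎

### A.3 Proof of Theorem 3

**Moments.** Itô's formula gives

$$d\operatorname{tr}X=2\big(\langle M+\theta'I,X\rangle-\operatorname{tr}X^2\big)dt+2\sqrt\eta\,\langle X,dB\rangle. \tag{10}$$

Since $(\operatorname{tr}X)^2/d\le\operatorname{tr}X^2\le(\operatorname{tr}X)^2$, the drift of $(\operatorname{tr}X)^p$ is at most a constant minus $(\operatorname{tr}X)^p$. All moments are thus bounded uniformly in $t$ and in bounded $\sigma$. It suffices to prove convergence in law.

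**The model of width $k$.** Let $Y'$, $K'$, $X'$ be built from the first $k$ columns of $\Xi$. Applying A.2(c) to every subset of these columns shows that the smallest singular value of $Y'_t$ is $e^{\gamma_kt+o(t)}$. Put

$$Z_{s,t}=Y'_s(Y'_t)^+=\Phi_s\Phi_t^{-1}\Pi_t,\qquad N_{r,t}=2\int_r^tZ_{s,t}^\top Z_{s,t}\,ds.$$

For each fixed $r$, Lemma 2(a) gives

$$(X'_t)^+=N_{r,t}+\big((Y'_t)^+\big)^\top K'_r\,(Y'_t)^+=N_{r,t}+o(1)\quad\text{a.s.} \tag{11}$$

This holds as $t\to\infty$ with $\sigma$ fixed, and also with $\sigma=e^{-t/\tau}$ if $\tau\gamma_k>1$.

Consider the stationary version of $\Pi$ and its driving noise on the whole time axis. There $N_{r,t}$ has the law of $N_{r-t,0}$, which increases to $N_{-\infty,0}$.

This limit is finite. Since $Z_{s,u}=Z_{s,t}Z_{t,u}$, Kingman's theorem shows that $n^{-1}\log\|Z_{-n,0}\|$ converges almost surely. The limit is $-\gamma_k<0$, because $Z_{-n,0}$ has the law of $Z_{0,n}$. The suprema of $\|Z_{s,-n}\|$ over $s\in[-n-1,-n]$ are identically distributed and integrable, so they grow subexponentially. Thus $N_{-\infty,0}$ is finite, and it is positive definite on the range of $\Pi_0$. Define

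$$X^{[k]}=(N_{-\infty,0})^+.$$

For an arbitrary start, $N_{r,t}$ depends only on $\Pi_r$ and the later noise. Its law is within $\|\mathrm{Law}(\Pi_r)-\pi_k\|_{\mathrm{TV}}$ of the stationary one. Let $t\to\infty$ and then $r\to\infty$ in (11). The pseudoinverse is continuous on matrices of rank $k$, so $X'_t\Rightarrow X^{[k]}$ in both regimes.

**The trace.** At fixed $\sigma$ we have $\frac d{dt}\log\det K'=2\operatorname{tr}X'$. The product of the nonzero eigenvalues of $X'_t$ is $\rho_t/\det K'_t$, and its logarithm is tight. Hence $t^{-1}\int_0^t\operatorname{tr}X'_s\,ds\to\Gamma_k$ in probability. The moment bounds give $\mathbb E\operatorname{tr}X^{[k]}=\Gamma_k$. Averaging (10) over time also gives

$$\mathbb E\operatorname{tr}(X^{[k]})^2=\mathbb E\langle M+\theta'I,X^{[k]}\rangle. \tag{12}$$

**Nesting.** By Lemma 2(a),

$$v^\top X_tv=\max_c\big(2v^\top Y_tc-c^\top K_tc\big). \tag{13}$$

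Restricting $c$ to its first $k$ coordinates gives $X'_t\preceq X_t$. The same holds between any two widths, so a subsequential joint limit provides the coupling. This proves (a).

**The remaining columns.** In (b), the case $k=d$ is done. If $k=0$, then $X_t\preceq\sigma^2Y_tY_t^\top\to0$. Suppose $0<k<d$.

By Oseledets' theorem, the vectors that grow under $\Phi_t$ at rate at most $\gamma_{k+1}$ form a random subspace of codimension $k$. It is complementary to the span of the first $k$ columns of $\Xi$, since nonzero vectors there grow at rate at least $\gamma_k$. Hence $Y=[\,Y',\;Y'L+Y''\,]$ for a time-independent random matrix $L$, with $\|Y''_t\|\le e^{\gamma_{k+1}t+o(t)}$. Because $\tau\gamma_{k+1}<1$, both $\sigma^2\|Y''_t\|^2$ and $\sigma^2\int_0^t\|Y''_s\|^2ds$ tend to zero.

Write $c=(c_1,c_2)$ and $c'=c_1+Lc_2$, so that $Yc=Y'c'+Y''c_2$. Fix $\varepsilon\in(0,1)$ and use $\|x+y\|^2\ge(1-\varepsilon)\|x\|^2-\|y\|^2/\varepsilon$. For small $\sigma$,

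$$c^\top K_tc\ge2(1-\varepsilon)\int_0^t\|Y'_sc'\|^2ds+\tfrac12\sigma^{-2}\|c_2\|^2.$$

Substituting in (13),

$$X'_t\preceq X_t\preceq(1-\varepsilon)^{-1}N_{0,t}^++2\sigma^2Y''_tY_t''^\top.$$

By (11) and tightness among rank-$k$ matrices, $N_{0,t}^+-X'_t\to0$ in probability. Letting $\varepsilon\to0$ gives $X_t-X'_t\to0$ in probability. ∎

### A.4 Proof of Theorem 4

Let $\omega_k$ be the top eigenvalue of $H$, with positive unit eigenvector $\psi$.

**Typical growth is close to mean growth.** We first prove that for $0\le k\le V$,

$$0\le\omega_k-\Gamma_k-\tfrac\eta2k(k+1)\le\eta k\big(\sqrt{2V\ell}+\ell\big). \tag{14}$$

Put $U(\eta)=\mathbb E_{\pi_k}f$ and $\tilde U(\eta)=\omega_k-\frac\eta2k(V-k)$. By Lemma 2(c), the middle expression in (14) equals $\tilde U-U$. It vanishes for $k=0$ and $k=V$.

Let $\chi(\Pi)=\sum_S\psi_S\det\Pi_{SS}$, a convex combination of the entries of $\psi$. By (8), the process $\rho\chi=\psi^\top D^2$ has drift $(2\omega_k-\eta k(k-3))\rho\chi$. Now $\rho$ is driven by $\operatorname{tr}(\Pi\,dB)$ and $\Pi$ by $(I-\Pi)\,dB\,\Pi$, and these have zero covariation. Comparing with (9) yields

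$$\mathcal A\chi=2(\tilde U-f)\chi.$$

Integrating $\mathcal A\log\chi$ and $\mathcal A\chi$ against $\pi_k$ gives, respectively,

$$\tilde U-U=\tfrac\eta4\,\mathbb E_{\pi_k}\|\nabla\log\chi\|^2\ge0,\qquad \tilde U=\frac{\mathbb E_{\pi_k}[f\chi]}{\mathbb E_{\pi_k}\chi}. \tag{15}$$

The second identity expresses $\tilde U$ as the mean of $f$ under a tilt of $\pi_k$, and we can bound this tilt. If $S'$ differs from $S$ by one swap, the eigenvalue equation gives $\psi_{S'}/\psi_S\le2(\omega_k-\lambda_S)/\eta$. Since $\omega_k\le\max_S\lambda_S+\frac\eta2k(V-k)$, this ratio is at most $e^\ell$. Any two $k$-sets differ by at most $k$ swaps, so $\chi/\mathbb E\chi\le e^{k\ell}$.

Apply (15) at the larger noise level $\eta_1=(1+u)\eta$, which does not increase $\ell$. Let $\beta=1/\eta-1/\eta_1$. Jensen's inequality, the bound on the tilt, and convexity of the log partition function give

$$\beta\,\tilde U(\eta_1)\le k\ell+\log\frac{\int e^{f/\eta}\,d\Pi}{\int e^{f/\eta_1}\,d\Pi}\le k\ell+\beta\,U(\eta).$$

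Since $\omega_k$ increases with the noise level, $\tilde U(\eta_1)\ge\tilde U(\eta)-u\eta kV/2$. Therefore

$$\tilde U(\eta)-U(\eta)\le\eta k\,(uV/2+\ell+\ell/u).$$

Taking $u=\sqrt{2\ell/V}$ proves (14).

**Upper bound on $\Gamma_k$.** Draw $S$ with probability $\psi_S^2$, and let $\zeta_j=\mathbf 1\{j\in S\}$. Then

$$\omega_k=\mathbb E\lambda_S+\frac\eta2\sum_{i\ne j}c_{ij},\qquad c_{ij}=\sum_{S\ni i,\ S\not\ni j}\psi_S\psi_{S-i+j}.$$

Fix an integer $1\le m\le V/2$. Independently of $S$, choose $t$ uniformly from $\{0,\dots,m-1\}$, a uniform $t$-set $T$, and a uniform ordered pair $i\neq j$ outside $T$. The pair is then marginally uniform.

Condition on $\zeta_T$. Let $n$ be the vector of conditional means of $\zeta$, which is feasible in (3). Let $p$ be the conditional law of $(\zeta_i,\zeta_j)$, and let $\bar p$ be the product of its marginals. Cauchy–Schwarz within each value of $\zeta_T$ gives

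$$\sum_{i\ne j}c_{ij}\le V^2\,\mathbb E\sqrt{p_{10}p_{01}}.$$

For distinct $i_1,\dots,i_m,j$, the chain rule bounds $\sum_{t<m}I(\zeta_{i_{t+1}};\zeta_j\mid\zeta_{i_1},\dots,\zeta_{i_t})$ by the entropy of $\zeta_j$. Averaging over the indices and using concavity of entropy,

$$\mathbb E\,\mathrm{KL}(p\,\|\,\bar p)\le\frac{k\log(eV)}{mV}.$$

Next, by Cauchy–Schwarz and the inequality $\sum(\sqrt p-\sqrt{\bar p})^2\le\mathrm{KL}(p\,\|\,\bar p)$,

$$\begin{aligned}\sqrt{p_{10}p_{01}}-\sqrt{\bar p_{10}\bar p_{01}}&=(\sqrt{p_{10}}-\sqrt{\bar p_{10}})\sqrt{p_{01}}+\sqrt{\bar p_{10}}\,(\sqrt{p_{01}}-\sqrt{\bar p_{01}})\\&\le\sqrt{\mathrm{KL}(p\,\|\,\bar p)\,(n_i+n_j)}.\end{aligned}$$

Since $\mathbb E(n_i+n_j)=2k/V$, the right side has mean at most $\frac kV\sqrt{2\log(eV)/m}$.

Given $T$ and $\zeta_T$, the mean of $\sqrt{\bar p_{10}\bar p_{01}}=\sqrt{n_i(1-n_i)n_j(1-n_j)}$ is at most $Q(n)^2/(V-m)^2$. We also have $Q(n)^2\le kV$, $V^2/(V-m)^2\le1+6m/V$, and $\mathbb E\lambda_S=\mathbb E\sum_j\lambda_jn_j$. Altogether,

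$$\omega_k\le\mathcal E_k+\frac{\eta kV}2\Big(\frac{6m}V+\sqrt{\frac{2\log(eV)}m}\Big).$$

Take $m=\max(1,\lfloor V^{2/3}/2\rfloor)$ and use the first inequality in (14).

**Lower bound on $\Gamma_k$.** Let $n$ maximize (3). Form a random set $S$ by including each $j$ independently with probability $n_j$, and let $\phi_S$ be the square root of its probability. Use the restriction of $\phi$ to each cardinality as a test vector for the corresponding $H$, and sum:

$$\mathbb E\,\omega_{|S|}\ge\sum_j\lambda_jn_j+\frac\eta2\Big(Q(n)^2-\sum_jn_j(1-n_j)\Big)\ge\mathcal E_k-\frac{\eta k}2.$$

We have $\mathbb E|S|=k$ and $\mathbb E|S|^2\le k^2+k$. The sequence $\Gamma_j$ is concave, so $\mathbb E\,\Gamma_{|S|}\le\Gamma_k$. The second inequality in (14) now gives

$$\mathcal E_k-\frac{\eta k}2\le\Gamma_k+\frac\eta2(k^2+2k)+\eta k\big(\sqrt{2V\ell}+\ell\big).\qquad∎$$

### A.5 Proof of Corollary 5

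We use two elementary identities:

$$\tfrac\eta2Q^2=\max_{0\le b\le\theta}\Big(bQ-\frac{b^2}{2\eta}\Big),\qquad \max_{0\le n\le1}\Big(xn+b\sqrt{n(1-n)}\Big)=\tfrac12\Big(x+\sqrt{x^2+b^2}\Big).$$

The first holds because $Q\le V/2$. Introducing a Lagrange multiplier $a$ for the constraint in (3) gives $\mathcal E_k/V=\max_b\min_a\mathcal F(a,b;k/V)$, where

$$\mathcal F(a,b;\alpha)=a\alpha+\frac12\int\Big(\lambda-a+\sqrt{(\lambda-a)^2+b^2}\Big)d\mu-\frac{b^2}{4\theta}$$

is evaluated at the empirical spectrum. This function is uniformly coercive in $a$ and converges locally uniformly. Hence $\mathcal E_k/V\to e(\alpha):=\max_b\min_a\mathcal F(a,b;\alpha)$.

The function $\mathcal F$ is convex in $a$ and concave in $b^2$, and (5) says that its gradient vanishes. A solution is therefore a saddle point. For every $\alpha'\in(0,1)$,

$$\min_{a'}\mathcal F(a',b;\alpha')\le e(\alpha')\le e(\alpha)+a(\alpha'-\alpha),$$

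with equality at $\alpha'=\alpha$. Since $b>0$, the minimizer on the left is unique, so the left side has derivative $a$ at $\alpha$. Thus $e'(\alpha)=a$.

By Theorem 4, the concave interpolants of $k/V\mapsto\Gamma_k/V$ converge to $e(\alpha)-\theta\alpha^2$. Their slopes converge wherever the limit is differentiable, which gives $\gamma_k\to a-2\theta\alpha$.

For existence, the minimax theorem provides a saddle point. If it has $b=0$, then optimality in $a$ makes $a$ an upper $\alpha$-quantile, and optimality in $b^2$ gives $\theta\int d\mu/|\lambda-a|\le1$. A positive continuous density at $a$ rules this out. So $b>0$. Since $\partial_b\mathcal F\le0$ at $b=\theta$, the saddle point is stationary and solves (5). ∎

### A.6 Proof of Theorem 6

**Spectral weight of the embedding space.** Let $F(M)=\eta\log\int e^{\operatorname{tr}(M\Pi)/\eta}d\Pi$. We use the theorem of Guionnet and Husson (2022), restated as Theorem 2.4 of Husson and Ko (2022). In our notation, it says that in Setting A, for fixed $k$,

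$$F(M)\to\sum_{j\le k}\ \min_{z\ge\lambda_j}\Big\{z-\theta-\theta\int\log\frac{z-\lambda}\theta\,d\mu(\lambda)\Big\}. \tag{16}$$

The $j$th minimum is attained at $\bar\gamma_j$. By (6), $q_j=1-\theta\int d\mu/(\bar\gamma_j-\lambda)$, and $q_j=0$ unless $\bar\gamma_j=\lambda_j$. Define the probability measures

$$\nu_j=q_j\delta_{\lambda_j}+\frac{\theta\,d\mu(\lambda)}{\bar\gamma_j-\lambda}.$$

Let $\phi$ be Lipschitz on an interval containing the spectra. For small $|\varepsilon|$ the map $\lambda\mapsto\lambda+\varepsilon\phi(\lambda)$ is increasing, so (16) applies to $M+\varepsilon\phi(M)$. Choose $z=\bar\gamma_j+\varepsilon\phi(\lambda_j)$ in its $j$th term. The ratio $(\phi(\lambda_j)-\phi(\lambda))/(\bar\gamma_j-\lambda)$ is bounded $\mu$-almost everywhere, so expanding the logarithm gives

$$\lim\big[F(M+\varepsilon\phi(M))-F(M)\big]\le\varepsilon\sum_{j\le k}\int\phi\,d\nu_j+O(\varepsilon^2).$$

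By Jensen's inequality, the bracket is at least $\varepsilon\,\mathbb E_{\pi_k}\operatorname{tr}(\Pi\phi(M))$. Letting $\varepsilon\to0$ from both sides,

$$\mathbb E_{\pi_k}\operatorname{tr}(\Pi\phi(M))\to\sum_{j\le k}\int\phi\,d\nu_j. \tag{17}$$

Let $\bar\lambda=\int\lambda\,d\mu$. Directly from the definition, $\int(\bar\gamma_j-\lambda)\,d\nu_j=\theta$ and $\int(\bar\gamma_j-\lambda)^2d\nu_j=\theta(\bar\gamma_j-\bar\lambda)$. Hence

$$\int(\lambda+\theta)\,d\nu_j=\bar\gamma_j,\qquad\int(\lambda+\theta)^2d\nu_j=\bar\gamma_j^2+\theta(\bar\gamma_j-\theta-\bar\lambda). \tag{18}$$

The first identity and Lemma 2(c) give $\Gamma_k\to\sum_{j\le k}\bar\gamma_j$ for every fixed $k$. Thus $\gamma_j\to\bar\gamma_j$.

**Singular values.** Differentiating $f$ along rotations that mix one direction of $\Pi$ with one of $I-\Pi$ gives

$$\|\nabla f\|^2=4\|(I-\Pi)M\Pi\|_F^2,\qquad \Delta f=2(k\operatorname{tr}M-Vf).$$

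So $\mathbb E_{\pi_k}\mathcal Af=0$ reads

$$\mathbb E\|(I-\Pi)M\Pi\|_F^2=\theta\Big(\mathbb Ef-\frac kV\operatorname{tr}M\Big)\to\theta\sum_{j\le k}(\bar\gamma_j-\theta-\bar\lambda).$$

Subtract this from $\mathbb E\operatorname{tr}(\Pi(M+\theta'I)^2)$, and use (17), (18) and $\theta'\to\theta$. This gives

$$\mathbb E\|\Pi(M+\theta'I)\Pi\|_F^2\to\sum_{j\le k}\bar\gamma_j^2.$$

Since $X^{[k]}=\Pi X^{[k]}\Pi$, identity (12) and Cauchy–Schwarz imply $\limsup\mathbb E\sum_js_j^4\le\sum_j\bar\gamma_j^2$.

In the other direction, $X^{[j]}\preceq X^{[k]}$ implies $\mathbb E\sum_{i\le j}s_i^2\ge\Gamma_j$ for each $j\le k$. The numbers $\gamma_1,\dots,\gamma_k$ are decreasing, and positive for large $V$. Summation by parts gives $\sum_j\gamma_j\mathbb Es_j^2\ge\sum_j\gamma_j^2$. Therefore

$$\mathbb E\sum_{j\le k}(s_j^2-\gamma_j)^2\le\mathbb E\sum_{j\le k}s_j^4-\sum_{j\le k}\gamma_j^2\le o(1),$$

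which proves (a).

**Features.** Apply (17) to a bump function that isolates $\lambda_j$. Writing $\Pi^{[i]}$ for the projector onto the range of $X^{[i]}$, we obtain

$$\mathbb E\|\Pi^{[i]}v_j\|^2\to q_j\,\mathbf 1\{j\le i\}. \tag{19}$$

If $\lambda_j\le z_*$, then $q_j=0$, and (b) follows from $(u_j^\top v_j)^2\le\|\Pi v_j\|^2$.

Otherwise, let $R_i=\sum_{l\le i}u_lu_l^\top$ and $s_{k+1}=0$. In the coupling of Theorem 3, for $1\le i\le k$,

$$\tfrac12(s_i^2-s_{i+1}^2)\|R_i-\Pi^{[i]}\|_F^2\le\langle X^{[k]},R_i-\Pi^{[i]}\rangle\le\sum_{l\le i}s_l^2-\operatorname{tr}X^{[i]}.$$

The first inequality follows by expanding in the eigenbasis of $X^{[k]}$, and the second uses $X^{[i]}\preceq X^{[k]}$. By (a), the right side tends to zero in probability, while the gaps at $i=j$ and (if $j>1$) at $i=j-1$ have positive limits. Hence $u_ju_j^\top-(\Pi^{[j]}-\Pi^{[j-1]})\to0$ in probability in Frobenius norm. Now (19) gives (b).

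**Loss.** By (12) and Theorem 3(a),

$$\mathbb E\|X^{[k]}-M\|_F^2-\|M\|_F^2=2\theta'\Gamma_k-\mathbb E\sum_{j\le k}s_j^4.$$

Part (a) turns this into (7). ∎
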